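# A backward stable Lanczos bidiagonalization with one-sided partial reorthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reorthogonalization in the Lanczos bidiagonalization of $A\in\mathbb R^{m\times n}$ can be made cheaper in two ways. One-sided reorthogonalization discards the long Lanczos vectors, and partial reorthogonalization acts only when semiorthogonality is about to be lost. We ask whether the two can be used together. We work in a standard error model with local errors of size $\varepsilon$, and assume that $m>n$, that there is no breakdown, and that $k\varepsilon$ is small, where $k$ is the number of steps. The direct combination fails: within the model it can have a backward error of order $\sqrt\varepsilon\,\|A\|$. We then give a modification that succeeds. It stores only the short vectors and keeps them semiorthogonal. Its bidiagonal matrix is exact for a problem within relative distance $O(k\varepsilon)$ of the given one, with no assumption on the condition number or on the orthogonality of the long vectors. If the recurrence coefficients are bounded below relative to $\|A\|$, the whole basis need be accessed only $O(1+k/\log(1/(k\varepsilon)))$ times.

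## 1. Introduction

The bidiagonal reduction of Golub and Kahan [6], in the iterative form of Paige and Saunders [11], underlies LSQR and many methods for the partial singular value decomposition (SVD). Let $A\in\mathbb R^{m\times n}$ with $m>n$, and let $b\neq0$. Starting from $\beta_1u_1=b$ and $v_0=0$, it generates unit vectors by
$$\alpha_lv_l=A^Tu_l-\beta_lv_{l-1},\qquad \beta_{l+1}u_{l+1}=Av_l-\alpha_lu_l .\tag{1.1}$$
Let $B_k\in\mathbb R^{(k+1)\times k}$ be lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$, and let $L_k$ consist of its first $k$ rows. In exact arithmetic $U_{k+1}=(u_1,\dots,u_{k+1})$ and $V_k=(v_1,\dots,v_k)$ are orthonormal, and
$$\beta_1u_1=b,\qquad AV_k=U_{k+1}B_k,\qquad A^TU_k=V_kL_k^T .$$
These relations characterize the $k$-step process, which we denote by $\mathrm{LB}(A,b)$.

Rounding errors destroy the orthogonality. The loss is measured by the orthogonality levels $\mu_k$ and $\nu_k$, the norms of the strictly upper triangular parts of $U_k^TU_k$ and $V_k^TV_k$. Full reorthogonalization keeps both near the roundoff unit $\mathbf u$, and there are two established ways of reducing its cost.

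The first is to reorthogonalize less often. For the symmetric Lanczos process, the selective, periodic and partial strategies [12, 7, 14] maintain only semiorthogonality, that is, a level near $\sqrt{\mathbf u}$. Simon [13] proved that the projected matrix is then still accurate to working precision. Larsen [8] carried this over to (1.1), keeping both sets of vectors semiorthogonal. All the long vectors $u_l$ must then be stored.

The second, due to Simon and Zha [15], is to reorthogonalize only the short vectors $v_l$. Barlow [1] showed that the resulting backward error is bounded by a multiple of $\mathbf u+\nu_n$; see also [2]. Li, Tan and Zhao [9] treated all strategies in one general form. They proved that the computed $B_k$ is exact for $\mathrm{LB}(A+E,b+\delta_b)$ with
$$\|E\|=O\big(\|A\|\sqrt n\,(k\mathbf u+k\nu_{k+1}+\mu_{k+1})\big).$$
Daužickaitė et al. [5, Theorem 2.1] recently obtained $\|E\|=O(\|A\|k\sqrt n\,(\mathbf u+\nu_{k+1}))$ for one-sided strategies. These one-sided bounds reach working precision only when $V_k$ is orthogonal to working precision.

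The general form in [9] contains both savings, which suggests asking whether one can have both at once. *Is there a backward stable method that discards the long vectors and keeps the short ones only semiorthogonal?* Partial reorthogonalization for $A^TA$ has the desired cost, but it perturbs $A^TA$ rather than $A$. We have not found the question treated in the literature. Our answer, in the error model of Section 2, has two parts.

1. The obvious method fails. It orthogonalizes $v_l$ against its predecessors whenever the loss of orthogonality exceeds a threshold $\omega\le\sqrt\varepsilon$. Its relative backward error can be of order $\omega^2\kappa(A)$ for condition numbers $\kappa(A)$ up to order $1/\omega$ (Theorem 5.1). In particular, the first-order term in the bounds of [1, 5] is attained.

2. A modified method succeeds. It removes the error from the current long vector using only the stored short vectors, and between reorthogonalizations it carries one extra short vector. For $k\le n<m$, small $k\varepsilon$ and no breakdown, its relative backward error is $O(k\varepsilon)$ (Theorem 3.1). Theorem 3.2 bounds how often it reorthogonalizes.

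Section 2 contains the model and the algorithm, and Section 3 the error analysis. Consequences for the SVD and LSQR are drawn in Section 4. The counterexample is in Section 5, and Section 6 concludes.

Norms are 2-norms unless marked otherwise, and $e_l$ is a coordinate vector. From now on $O(\cdot)$ hides only absolute constants, and $x=y+O(\delta)$ means $\|x-y\|=O(\delta)$.

## 2. The error model and a one-sided partial reorthogonalization strategy

The symbols $\alpha_l,\beta_l,u_l,v_l$ now denote computed quantities. Our model has a parameter $\varepsilon$.

**(M1)** Products $Ax$ and $A^Tx$ have errors at most $\varepsilon\|A\|\|x\|$. Inner products and combinations of two vectors have errors at most $\varepsilon$ relative to the norms of their terms. Normalizing $x$ gives $\beta$ and $u$ with $\|\beta u-x\|\le\varepsilon\|x\|$ and $|\|u\|-1|\le\varepsilon$. A combination $Qd$ of at most $k$ normalized vectors has error at most $\varepsilon\|d\|$, even if each entry of $d$ comes from $2k$ rounded multiplications and divisions.

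**(M2)** For $\|I-Q^TQ\|\le1/2$ two kernels are available. The call $d=\mathtt{proj}(Q,r)$ satisfies $\|Qd-QQ^\dagger r\|\le\varepsilon\|r\|$. The call $(d,\alpha,v)=\mathtt{orth}(Q,r)$ satisfies
$$\|r-Qd-\alpha v\|\le\varepsilon\|r\|,\qquad\|Q^Tv\|\le\varepsilon,\qquad|\|v\|-1|\le\varepsilon .$$

In floating-point arithmetic (M1) holds with $\varepsilon$ equal to $\mathbf u$ times a low-degree polynomial in the dimensions. Assumption (M2) is the usual specification of iterated Gram–Schmidt [4].

In Sections 2–4 we assume that $k\le n<m$, that all $\alpha_l$ and $\beta_l$ are positive, and that $k\varepsilon\le c_*$ for a sufficiently small absolute constant $c_*$. We also assume that $A$ has been scaled so that $\|A\|\le1$.

The algorithm divides the steps into *blocks* $i,\dots,j$ of length at most $s$, where $2\le s\le k$. Let $\mathcal V_l=\operatorname{span}(v_1,\dots,v_l)$. Within a block, $\Pi$ denotes the orthogonal projector onto $\mathcal V_{i-1}$. As in any partial reorthogonalization, we need estimates $\eta_l$ of the loss of orthogonality. We call them **valid** if
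$$\eta_l\ge\|\Pi v_l\|+\varepsilon\ \text{ for every accepted }v_l,\qquad \eta_i\le\sqrt\varepsilon\ \text{ at the start of each block}.\tag{2.1}$$
Valid estimates that require only scalar operations are constructed in Section 3.3. We ignore rounding in the estimates and in the test (2.4), which involve only nonnegative numbers.

**Algorithm 1.** Compute $\beta_1u_1=b$, and set $i=1$ and $\check v=0$. Repeat the following three stages while $i\le k$.

*Opening.* Compute
$$(d,\alpha_i,v_i)=\mathtt{orth}(V_{i-1},\,A^Tu_i-\beta_i\check v).\tag{2.2}$$
Let $q$ be the normalized vector $V_{i-1}d$; it is omitted if $i=1$ or $d=0$. Obtain $\eta_i$, and set $\rho_i=0$ and $j=i$.

*Inner steps.* While $j<\min\{k,i+s-1\}$, put $l=j+1$ and compute tentatively
$$\beta_lu_l=Av_j-\alpha_ju_j,\qquad (d_l,\alpha_l,v_l)=\mathtt{orth}\big((q,v_i,\dots,v_j),\,A^Tu_l\big).\tag{2.3}$$
Set $\rho_l=(\eta_j+\alpha_j\rho_j)/\beta_l$ and obtain $\eta_l$. If
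$$\rho_l\le\sqrt\varepsilon\quad\text{and}\quad\eta_i^2+\dots+\eta_l^2\le\varepsilon,\tag{2.4}$$
accept the step and set $j=l$. Otherwise discard it and go to the closing.

*Closing.* Form
$$t=\sum_{p=i}^{j-1}\phi_pv_p,\qquad \phi_p=\frac1{\beta_{p+1}}\prod_{r=p+1}^{j-1}\Big(-\frac{\alpha_r}{\beta_{r+1}}\Big),$$
and then
$$\check v=v_j-V_{i-1}\,\mathtt{proj}(V_{i-1},v_j),\qquad z=(I-qq^T)V_{i-1}\,\mathtt{proj}(V_{i-1},t),$$
$$\beta_{j+1}u_{j+1}=A(\check v+\alpha_jz)-\alpha_ju_j.\tag{2.5}$$
Set $i=j+1$. The stored vector $v_j$ is not overwritten.

The algorithm keeps $O(1)$ long vectors. It uses the old basis $V_{i-1}$ only at the opening and the closing, in three kernel calls per block.

**Remark 2.1.** The idea is as follows. Components of $v_i,\dots,v_{j-1}$ in $\mathcal V_{i-1}$ pass through (1.1) into $u_j$, where they accumulate to approximately $Az$. Equation (2.5) removes this error, although the earlier long vectors are gone. The vector $\check v+\alpha_jz$ to which $A$ is applied is therefore deliberately *not* orthogonal to $\mathcal V_{i-1}$. The vector $q$ ensures that the accumulated error changes the norms of the long vectors only to second order.

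Let $\bar V_k=(\bar v_1,\dots,\bar v_k)$ be the exact Gram–Schmidt orthonormalization of $V_k$. Within a block, let $\bar q$ be the exact normalization of $V_{i-1}d$ in (2.2), with $q=\bar q=0$ if $q$ is omitted. Put
$$P=\Pi-\bar q\bar q^T,\qquad\mathcal W=\operatorname{range}(P).$$
We write $d_{pl}$ for the entry of $d_l$ that multiplies $v_p$, and $t$ for the exact value of the sum above.

**Lemma 2.1.** *Suppose the estimates are valid. Then $V_k$ and all matrices passed to the kernels satisfy $\|I-Q^TQ\|=O(\sqrt{k\varepsilon})$. In all steps, tentative ones included, $\alpha_l\le2$, $\beta_l\le4$ for $l\ge2$, and the coefficient vectors returned by* $\mathtt{orth}$ *have norm $O(1)$. In each block the following hold.*

1. *$q=\bar q+O(\varepsilon)$, and $\Pi v_l=Pv_l+O(\varepsilon)$ for accepted and tentative vectors.*
2. *$\bar v_l=(I-\Pi)v_l+O(\varepsilon)$ for accepted vectors. In particular $\check v=\bar v_j+O(\varepsilon)$ at the closing.*
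3. *There is $z^*\in\mathcal W$ with $z=z^*+O(\varepsilon)$, $\|z^*\|=O(\sqrt\varepsilon)$ and $z^*=Pt+O(\varepsilon\|\phi\|_1)$.*

*Proof.* We use induction on the steps, so that (M2) applies to all calls made so far.

Above the diagonal, column $l$ of $V_k^TV_k$ consists of $V_{i-1}^Tv_l$, of norm at most $2\eta_l$, and a part of norm at most $\varepsilon$. By (2.1) and (2.4), $\sum_l\eta_l^2\le k\varepsilon$. This gives the claim for $V_k$ and its leading submatrices.

The vector $V_{i-1}d$ is formed with error $\varepsilon\|d\|=O(\varepsilon\|V_{i-1}d\|)$, so $q=\bar q+O(\varepsilon)$. We have $\bar q^Tv_l=O(\varepsilon)$, by (2.2) for $l=i$ and by (2.3) for $l>i$. This proves (1). It also shows that the matrices in (2.3) satisfy $\|I-Q^TQ\|=O(\sqrt k\,\varepsilon)$.

For (2), put $\tilde v_p=(I-\Pi)v_p$, so that $\tilde v_p^T\tilde v_l=v_p^Tv_l-(\Pi v_p)^T\Pi v_l$. By (2.4), the vector $(\tilde v_p^T\tilde v_l)_{i\le p<l}$ has norm at most $2\varepsilon$, and $\|\tilde v_l\|=1+O(\varepsilon)$. The Gram matrix of the $\tilde v_p$ is therefore $I+O(\sqrt k\,\varepsilon)$, and the projection of $\tilde v_l$ onto $\operatorname{span}(\tilde v_i,\dots,\tilde v_{l-1})$ is $O(\varepsilon)$. Hence $\bar v_l=\tilde v_l+O(\varepsilon)$.

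For (3), let $d'$ be the result of the call of $\mathtt{proj}$ on the computed $t$. Then $V_{i-1}d'=\Pi t+O(\varepsilon\|\phi\|_1)$. The recurrence for $\rho_l$ gives
$$\|\Pi t\|+\varepsilon\|\phi\|_1\le\sum_p|\phi_p|\eta_p=\rho_j\le\sqrt\varepsilon .$$
So $\|d'\|=O(\sqrt\varepsilon)$, and $z^*=PV_{i-1}d'$ has the stated properties.

Finally, a call of $\mathtt{orth}$ on $r$ returns coefficients of norm $O(\|r\|)$ and $\alpha=v^Tr+O(\varepsilon\|r\|)$. In (2.2) we have $v_i^T\check v=O(\varepsilon)$. Thus $\alpha_1\le1+O(\varepsilon)$ and $\alpha_l\le1+O(\varepsilon(1+\beta_l))$ for $l\ge2$. From (2.3), (2.5) and (3), $\beta_{l+1}\le(1+\alpha_l)(1+O(\sqrt\varepsilon))$. The remaining bounds follow inductively. ∎

## 3. Backward error analysis

We first show that Algorithm 1 produces the same $B_k$ as a run with full one-sided reorthogonalization and local errors $O(\varepsilon)$. We then derive the backward error bound and count the blocks.

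### 3.1. Connection with full one-sided reorthogonalization

A run with full one-sided reorthogonalization and tolerance $\zeta$ is described by vectors $u'_1,\dots,u'_{k+1}$ such that
$$\|A\bar v_l-\alpha_lu_l'-\beta_{l+1}u'_{l+1}\|\le\zeta,\qquad 1\le l\le k,\tag{3.1}$$
$$\operatorname{dist}(A^Tu_l'-\alpha_l\bar v_l,\ \mathcal V_{l-1})\le\zeta,\qquad 1\le l\le k,\tag{3.2}$$
$$|\|u_l'\|-1|\le\zeta,\qquad 1\le l\le k+1.\tag{3.3}$$
Nothing is required of the angles between the $u_l'$.

**Lemma 3.1.** *Let $i\ge2$. If (3.1) holds for $l<i$ and (3.2) holds for $l\le i$, with coefficients bounded as in Lemma 2.1, then*
$$(I-\Pi)A^TA\,\Pi=\alpha_i\beta_i\,\bar v_i\bar v_{i-1}^T+O(\sqrt k\,\zeta).\tag{3.4}$$

*Proof.* With $U_i'=(u_1',\dots,u_i')$ the hypotheses give
$$A\bar V_{i-1}=U_i'B_{i-1}+O(\sqrt k\,\zeta),\qquad (I-\Pi)A^TU_i'=\alpha_i\bar v_ie_i^T+O(\sqrt k\,\zeta).$$
Multiply the first relation by $(I-\Pi)A^T$ and insert the second. Then use $\|B_{i-1}\|\le6$, $e_i^TB_{i-1}=\beta_ie_{i-1}^T$ and $\Pi=\bar V_{i-1}\bar V_{i-1}^T$. ∎

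**Proposition 3.1.** *If the estimates are valid, there are vectors $u_l'$ satisfying (3.1)–(3.3) with $\zeta=O(\varepsilon)$. Moreover $u_l'=u_l$ whenever $l$ opens a block or $l=k+1$.*

*Proof.* We use induction on the blocks, and fix the constant in $\zeta$ at the end. Consider the block $i,\dots,j$.

For $i\le p<j$ define
$$y_p=Pv_p+\operatorname{sign}(\phi_p)\,\frac{z^*-Pt}{\|\phi\|_1}\in\mathcal W .$$
The second term distributes the error made in computing $z$ over the steps of the block. By Lemma 2.1 it is $O(\varepsilon)$, however large the $\phi_p$ are. Hence
$$\sum_p\phi_py_p=z^*,\qquad v_p-y_p=\bar v_p+O(\varepsilon),\qquad\|y_p\|=O(\eta_p).$$
Define $z_i=0$ and $\beta_{l+1}z_{l+1}=y_l-\alpha_lz_l$ for $i\le l<j$. Then $z_l\in\mathcal W$ and $z_j=z^*$. Comparison with the recurrence for $\rho_l$ gives $\|z_l\|=O(\rho_l)=O(\sqrt\varepsilon)$. We set
$$u_l'=u_l-Az_l\quad(i\le l\le j),\qquad u'_{j+1}=u_{j+1}.$$

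*Relation (3.1).* For $l<j$,
$$A\bar v_l-\alpha_lu'_l-\beta_{l+1}u'_{l+1}=(Av_l-\alpha_lu_l-\beta_{l+1}u_{l+1})-A(y_l-\alpha_lz_l-\beta_{l+1}z_{l+1})+O(\varepsilon).$$
The first bracket is $O(\varepsilon)$ and the second vanishes. For $l=j$, equation (2.5) and Lemma 2.1 give
$$\beta_{j+1}u_{j+1}=A(\bar v_j+\alpha_jz_j)-\alpha_ju_j+O(\varepsilon)=A\bar v_j-\alpha_ju_j'+O(\varepsilon).$$

*Relation (3.3).* Only $i<l\le j$ needs proof. By (2.3),
$$A^Tu_l=d_{0l}\,q+\sum_{p=i}^{l-1}d_{pl}v_p+\alpha_lv_l+O(\varepsilon),\tag{3.5}$$
where $d_{0l}$ is the entry of $d_l$ that multiplies $q$. Since $z_l\in\mathcal W$, we have $q^Tz_l=O(\varepsilon\|z_l\|)$ and $|v_p^Tz_l|\le\eta_p\|z_l\|$. The Cauchy–Schwarz inequality and (2.4) now give
$$u_l^TAz_l=O(\sqrt\varepsilon\,\|z_l\|)=O(\varepsilon).$$
Therefore $\|u_l'\|^2=\|u_l\|^2-2u_l^TAz_l+\|Az_l\|^2=1+O(\varepsilon)$.

*Relation (3.2).* For $l=i$ it holds with tolerance $O(\varepsilon)$ by (2.2), because $u_i'=u_i$, $v_i=\bar v_i+O(\varepsilon)$, and $\check v$ is within $O(\varepsilon)$ of $\mathcal V_{i-1}$. For $l>i$ write
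$$A^Tu_l'-\alpha_l\bar v_l=(A^Tu_l-\alpha_lv_l)+\alpha_l(v_l-\bar v_l)-A^TAz_l .$$
The first two terms are within $O(\varepsilon)$ of $\mathcal V_{l-1}$, by (3.5) and Lemma 2.1. The third is zero in the first block. In later blocks, Lemma 3.1 shows that it is within $O(\sqrt k\,\zeta\|z_l\|)$ of $\mathcal V_i\subseteq\mathcal V_{l-1}$.

Thus there are absolute constants $C_1,C_2$ such that (3.2) for $l>i$ holds with tolerance $C_1\varepsilon+C_2\sqrt{k\varepsilon}\,\zeta$, and all the other relations hold with tolerance $C_1\varepsilon$. Take $\zeta=2C_1\varepsilon$, and let $c_*$ be small enough that $C_2\sqrt{k\varepsilon}\le1/2$. The induction then closes with the same $\zeta$ in every block. ∎

### 3.2. Backward error bound

The next lemma is essentially the known stability of full one-sided reorthogonalization [1, 2, 5]. We include a proof for the form (3.1)–(3.3). It uses Paige's orthonormal augmentation [10] and the polar decomposition argument of Björck and Paige [3].

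**Lemma 3.2.** *Suppose (3.1)–(3.3) hold with $\zeta\le1/2$ and $\|B_k\|=O(1)$. Then there are an orthonormal $\bar U_{k+1}$ with first column $u_1'/\|u_1'\|$ and a matrix $E\in\mathbb R^{m\times n}$ with $\|E\|=O(k\zeta)$ such that*
$$(A+E)\bar V_k=\bar U_{k+1}B_k,\qquad(A+E)^T\bar U_k=\bar V_kL_k^T .\tag{3.6}$$

*Proof.* Normalize the $u_l'$ exactly, which changes $\zeta$ by a constant factor. In this proof let $U=(u_1',\dots,u_{k+1}')$, let $U_k$ be its first $k$ columns, and write $V=\bar V_k$ and $B=B_k$. Then
$$AV=UB+F,\qquad A^TU_k=VR+G,\qquad\|F\|_F+\|G\|_F=O(\sqrt k\,\zeta),$$
where $R$ is upper triangular with diagonal $\alpha_1,\dots,\alpha_k$.

Write $U^TU=I+M+M^T$ with $M$ strictly upper triangular. Evaluating $U_k^TAV$ in two ways shows that the first $k$ rows of $(I+M+M^T)B$ equal $R^T+\Delta$, where
$$\Delta=G^TV-U_k^TF,\qquad\|\Delta\|_F=O(k\zeta).$$
The matrices $(I+M^T)B$ and $R^T$ vanish above the diagonal and have the same diagonal, whereas $MB$ vanishes below the diagonal. So the entries of $MB$ are those of the upper triangle of $\Delta$, and $\|MB\|=O(k\zeta)$.

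Put $J=(I+M)^{-1}=I-JM$ and
$$\hat U=\begin{pmatrix}M\\U\end{pmatrix}J,\qquad\hat A=\begin{pmatrix}0\\A\end{pmatrix},$$
where the zero block has $k+1$ rows. Since $M^TM+U^TU=(I+M)^T(I+M)$, the matrix $\hat U$ is orthonormal. In particular $\|UJ\|\le1$ and $\|J\|\le2$. Hence
$$X:=\hat UB-\hat AV=\begin{pmatrix}JMB\\-F-UJMB\end{pmatrix}=O(k\zeta).$$
Let $\hat U_k$ be the first $k$ columns of $\hat U$, and $J_k$ the leading $k\times k$ block of $J$. Then
$$(I-VV^T)\hat A^T\hat U_k=(I-VV^T)GJ_k=O(\sqrt k\,\zeta).$$
Consequently $\hat E=XV^T-\hat U_k\hat U_k^T\hat A(I-VV^T)$ has norm $O(k\zeta)$ and satisfies
$$(\hat A+\hat E)V=\hat UB,\qquad(\hat A+\hat E)^T\hat U_k=VL_k^T .\tag{3.7}$$

It remains to remove the extra rows. Take a thin QR factorization $W:=(\hat Ue_1,\ \hat A+\hat E)=YT$, where $Y$ has $n+1$ orthonormal columns. Split $W$ and $Y$ into their first $k+1$ rows $W_1,Y_1$ and their last $m$ rows $W_2,Y_2$. As $m\ge n+1$, there is a polar decomposition $Y_2=\Omega H$ with $\Omega$ orthonormal and $H=(I-Y_1^TY_1)^{1/2}$. Then
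$$\Omega T-W_2=\Omega(I-H)T=\Omega(I+H)^{-1}Y_1^TW_1 .$$
The first column of $W_1$ is zero, and $\|W_1\|\le\|\hat E\|$. So $\Omega T=(u_1',\ A+E)$ with $\|E\|\le2\|\hat E\|$.

The map $\Omega Y^T$ is an isometry on the range of $W$ and takes $W$ to $\Omega T$. By (3.7) and the positivity of the $\beta_l$, this range contains the columns of $\hat U$. Setting $\bar U_{k+1}=\Omega Y^T\hat U$ turns (3.7) into (3.6). ∎

**Theorem 3.1.** *Assume (M1) and (M2), with $\|A\|\le1$, $k\le n<m$, $k\varepsilon\le c_*$ and no breakdown. Run Algorithm 1 with valid estimates. Then the computed $B_k$ is the exact output of $\mathrm{LB}(A+E,b+\delta_b)$, where*
$$\|E\|=O(k\varepsilon),\qquad\|\delta_b\|=O(\varepsilon\|b\|).$$
*The right Lanczos vectors of this exact process are the Gram–Schmidt orthonormalization $\bar V_k$ of the stored vectors.*

*Proof.* Apply Lemma 3.2 to the vectors of Proposition 3.1. Since $u_1'=u_1$, the starting vector is $\beta_1u_1/\|u_1\|=b+O(\varepsilon\|b\|)$. ∎

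The theorem allows $\nu_k$ to be of order $\sqrt\varepsilon$ and places no restriction on $\mu_{k+1}$ or $\kappa(A)$. At that level the bounds of [1, 5, 9] give no better than $\sqrt\varepsilon$.

### 3.3. The number of reorthogonalizations

To obtain a saving, the loss of orthogonality must restart from roundoff in every block. The next proposition shows that it does. It is the analogue for Algorithm 1 of the recurrences of Simon [14] and Larsen [8]. Within a block put
$$a_l=Pv_l,\qquad K=PA^TAP,\qquad h_i=0,\qquad h_l=PA^Tu_l\quad(l>i).$$

**Proposition 3.2.** *Consider a tentative step $l>i$, and suppose the estimates were valid in all earlier steps. Then $a_i=O(\varepsilon)$ and*
$$\beta_lh_l=Ka_{l-1}-\alpha_{l-1}h_{l-1}+O(\sqrt k\,\varepsilon),\tag{3.8}$$
$$\alpha_la_l=h_l-\sum_{p=i}^{l-1}d_{pl}a_p+O(\varepsilon).\tag{3.9}$$

*Proof.* In the first block $P=0$, so let $i\ge2$. The inductions in Lemma 2.1 and Proposition 3.1 use only the estimates of earlier steps. Thus Lemma 2.1 applies, and (3.4) holds for the current block with $\zeta=O(\varepsilon)$.

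The bound on $a_i$ follows from (2.2). Applying $P$ to (3.5) and using $Pq=O(\varepsilon)$ gives (3.9). Applying $PA^T$ to the first equation of (2.3), with $v_{l-1}=a_{l-1}+\bar v_{l-1}+O(\varepsilon)$, gives
$$\beta_lh_l=Ka_{l-1}+PA^TA\bar v_{l-1}-\alpha_{l-1}PA^Tu_{l-1}+O(\varepsilon).$$
If $l-1>i$, the transpose of (3.4) shows that $PA^TA\bar v_{l-1}=O(\sqrt k\,\varepsilon)$, and (3.8) follows. If $l-1=i$, it shows that
$$PA^TA\bar v_i=\alpha_i\beta_iP\bar v_{i-1}+O(\sqrt k\,\varepsilon).$$
On the other hand, (2.2) together with $PV_{i-1}d=0$ and $\check v=\bar v_{i-1}+O(\varepsilon)$ gives
$$PA^Tu_i=\beta_iP\bar v_{i-1}+O(\varepsilon).$$
The two leading terms cancel, which proves (3.8) with $h_i=0$. ∎

Let $\varepsilon_1=C_0\sqrt k\,\varepsilon$, where $C_0$ is a sufficiently large absolute constant, and define
$$\eta_i=2\varepsilon_1,\qquad\eta_l=\varepsilon_1+\frac1{\alpha_l}\Big(\rho_l+\sum_{p=i}^{l-1}|d_{pl}|\eta_p+\varepsilon_1\Big).\tag{3.10}$$

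**Theorem 3.2.** *Assume (M1) and (M2), with $\|A\|\le1$, $k\le n<m$, $k\varepsilon\le c_*$ and no breakdown. Then the estimates (3.10) are valid. Let $\gamma$ be the geometric mean of the products $\alpha_l\beta_l$ over all inner steps, accepted or discarded. With an absolute constant $C$, the number of blocks satisfies*
$$N\le1+\frac ks+\frac{4k\log(C/\gamma)}{\log(1/(k\varepsilon))}.$$

*Proof.* The constants in Lemma 2.1 and Proposition 3.2 do not depend on the choice of valid estimates. We may therefore choose $C_0$ so that $\varepsilon_1$ exceeds $\|a_i\|$, the error terms in (3.8) and (3.9), and $\varepsilon+\|\Pi v_l-Pv_l\|$. We then choose $c_*\le(2C_0)^{-4}$, which gives $\eta_i\le\sqrt\varepsilon$.

Since $\|K\|\le1$, induction on the steps using (3.8) and (3.9) gives
$$\|h_l\|\le\rho_l,\qquad\|a_l\|+\varepsilon_1\le\eta_l .$$
The second inequality implies (2.1).

Now put $\psi_l=\max\{\rho_l,(\eta_i^2+\dots+\eta_l^2)^{1/2}\}$, so that $\psi_l\ge\psi_i=2\varepsilon_1$. We have $\rho_l\le3\psi_{l-1}/\beta_l$ and $\sum_p|d_{pl}|\eta_p=O(\psi_{l-1})$. As $\alpha_l\le2$ and $\beta_l\le4$, there is an absolute $C\ge8$ with
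$$\psi_l\le\frac{C}{\alpha_l\beta_l}\,\psi_{l-1}.$$
A step is discarded only if $\psi_l>\sqrt\varepsilon$. Hence the inner steps of a block that ends with a discarded step satisfy
$$\sum_l\log\frac C{\alpha_l\beta_l}\ge\log\frac{\sqrt\varepsilon}{2\varepsilon_1}\ge\frac14\log\frac1{k\varepsilon}.$$
All these summands are nonnegative. There are at most $k$ inner steps in the whole run, since each index is attempted at most once. This bounds the number of such blocks by the last term in the theorem. Every other block has length $s$ or is the last one. ∎

**Remark 3.1.** Count a kernel call with an $n\times r$ matrix as $O(nr)$ operations. Algorithm 1 then needs at most $2(k+N)$ products with $A$ or $A^T$, and $O(mk+nks+nkN)$ further operations. It stores $nk+O(m)$ numbers. For $\gamma$ bounded below, $s\approx\log(1/(k\varepsilon))$ and $k\ge s^2$, the orthogonalization costs
$$O\big(nk^2/\log(1/(k\varepsilon))\big)$$
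operations, against order $nk^2$ for full one-sided reorthogonalization. If the coefficients are very small the saving may disappear, but Theorem 3.1 still holds.

## 4. Applications to SVD computation and LSQR

Here we treat the computations with the small matrix $B_k$ as exact.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1 the following hold.*

1. *For $1\le p\le k$, the singular values in decreasing order satisfy*
$$\sigma_{p+n-k}(A)-O(k\varepsilon)\le\sigma_p(B_k)\le\sigma_p(A)+O(k\varepsilon).$$
2. *Given $g\in\mathbb R^k$, compute*
$$x=\sum_{\text{blocks}}(I-\Pi)\sum_{l=i}^jg_lv_l$$
*with one call of* $\mathtt{proj}$ *per block. Then $\|x-\bar V_kg\|=O(\sqrt k\,\varepsilon\|g\|)$.*

*Proof.* By (3.6), $B_k$ has the singular values of $(A+E)\bar V_k$. Part (1) follows from interlacing and Weyl's inequality. In part (2), Lemma 2.1(2) and the model give an error $O(\varepsilon\|g\|_1)=O(\sqrt k\,\varepsilon\|g\|)$. ∎

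By part (1), there are no spurious copies of singular values, up to the tolerance $O(k\varepsilon)$. For $k=n$, all singular values are obtained with absolute error $O(n\varepsilon)$.

If $g$ minimizes $\|B_kg-\beta_1e_1\|$, then $\bar V_kg$ is the exact $k$-th LSQR iterate for $(A+E,b+\delta_b)$. Part (2) recovers it with relative error $O(\sqrt k\,\varepsilon)$. So LSQR in this form is mixed forward-backward stable, as was shown in [9] for full reorthogonalization. Right Ritz vectors are recovered in the same way.

## 5. An example in which the direct combination fails

The *threshold rule* with level $\omega$ runs (1.1) and never reorthogonalizes the $u_l$. It leaves the new unit vector $v_l$ alone if $\|V_{l-1}^Tv_l\|\le\omega$. Otherwise it orthogonalizes $v_l$ against all its predecessors, and takes $\alpha_l$ to be the norm of the orthogonalized vector before normalization.

**Theorem 5.1.** *There is an absolute constant $\tau_0>0$ with the following property. Let $0<\omega\le\sqrt\varepsilon$ and $\omega\le\tau\le\tau_0$. Then there is $A\in\mathbb R^{5\times4}$ with*
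$$1\le\|A\|\le2,\qquad 1/\tau\le\kappa(A)\le16/\tau,$$
*and a run of the threshold rule with level $\omega$ and $\nu_4=\omega$, whose only rounding error has norm at most $\varepsilon$. If its $B_4$ is the exact output for $A+E$ and any starting vector, then*
$$\|E\|\ge\frac{\omega^2}{6\tau}.$$

*Proof.* Put $a=\omega/2$ and $\chi=\sqrt{1-\omega^2}$, and take
$$A=\begin{pmatrix}1&0&0&0\\1&1&0&0\\0&1&a&0\\0&0&1&1\\0&0&0&\tau\end{pmatrix},\qquad b=e_1 .$$
Clearly $1\le\|A\|\le2$. Let $\sigma=\sigma_4(A)$. Testing with $e_3-e_4$ gives $\sigma\le\tau$. The last four rows have determinant $\tau$, so $\det(A^TA)\ge\tau^2$ and $\sigma\ge\tau/8$.

The first steps give $u_l=e_l$ for $l\le3$, $v_l=e_l$ for $l\le2$, and $\alpha_1=\alpha_2=\beta_2=\beta_3=1$. Let the product $A^Tu_3$ carry the error $(a\omega/\chi)e_1$, whose norm is at most $\omega^2\le\varepsilon$. Then
$$\alpha_3=a/\chi,\qquad v_3=\chi e_3+\omega e_1,$$
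and the rule leaves $v_3$ alone. Next,
$$\beta_4u_4=\chi e_4+\omega(e_1+e_2)-(a\omega^2/\chi)e_3,\qquad\beta_4^2=1+\omega^2+O(\omega^6).$$
It follows that $A^Tu_4-\beta_4v_3=e_4+\omega(e_1+e_2)+O(\omega^2)$. Its loss of orthogonality is $\sqrt2\,\omega+O(\omega^2)>\omega$, so the rule reorthogonalizes. This gives $v_4=e_4$ and $\nu_4=\omega$, with
$$\alpha_4=u_4^TAe_4=\chi/\beta_4,\qquad\beta_5^2=1+\tau^2-\alpha_4^2 .$$

The nonzero entries of the symmetric matrix $D=B_4^TB_4-A^TA$ are therefore
$$D_{33}=\omega^2+O(\omega^4),\qquad D_{34}=\chi-1=-\tfrac12\omega^2+O(\omega^4),\qquad D_{23}=O(\omega^3),$$
and their transposes.

Let $\theta=\sigma_4(B_4)$, with unit right singular vector $x$. As $\tau\to0$, the matrix $B_4^TB_4$ tends to
$$\operatorname{diag}\left(\begin{pmatrix}2&1\\1&2\end{pmatrix},\begin{pmatrix}1&1\\1&1\end{pmatrix}\right),$$
whose zero eigenvalue is simple. So $x\to\pm(e_3-e_4)/\sqrt2$ and $x^TDx/\omega^2\to1$, uniformly in $\omega\le\tau$. For small $\tau_0$ we obtain
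$$\theta^2=\|Ax\|^2+x^TDx\ge\sigma^2+\tfrac12\omega^2,\qquad\theta^2\le\sigma^2+\|D\|\le3\tau^2 .$$
Thus $\theta-\sigma\ge\omega^2/(6\tau)$. Since $k=n$, any $A+E$ for which $B_4$ is exact has the same singular values as $B_4$. Hence $\|E\|\ge\theta-\sigma$. ∎

Taking $\tau=\omega$ gives $\|E\|\ge\nu_4/6$. The first-order dependence on $\nu_k$ in [1, 5] therefore cannot be improved for general one-sided strategies. With $\omega=\sqrt\varepsilon$, the error in the smallest singular value is at least $\varepsilon\kappa(A)/96$, the order that results from working with $A^TA$. It reaches order $\sqrt\varepsilon$ when $\kappa(A)\approx\varepsilon^{-1/2}$.

The cause is the component $\omega(e_1+e_2)$ of $u_4$, which survives when $v_4$ is reorthogonalized. This is the type of error that (2.5) removes.

## 6. Conclusion

One-sided and partial reorthogonalization can be combined without loss of backward stability, but the ordinary threshold rule does not achieve this. Under (M1) and (M2), for $k\le n<m$, small $k\varepsilon$ and no breakdown, Algorithm 1 has relative backward error $O(k\varepsilon)$. It stores only a semiorthogonal basis of short vectors and makes three kernel calls with the old basis per block.

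Both the stability theorem and the counterexample are statements about the error model, and we report no numerical experiments. We have not optimized the constants, and the estimates (3.10) ignore cancellation and may be pessimistic. Theorem 3.1 applies unchanged to any sharper estimates that satisfy (2.1).
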